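# Multitask Online Learning on the Simplex: Minimax Regret for Every $f$-Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Multitask mirror descent learns $N$ similar tasks on the $d$-dimensional simplex with regret of order $\sqrt{(1+\sigma^2N)\,T\ln d}$, so that $\ln d$ is paid again for each unit of task variance. We ask when this is necessary. We determine the minimax regret, up to absolute constants and for all $N$, $d$ and $T$, when the tasks are close to an unknown center in an arbitrary $f$-divergence. One closed-form algorithm attains it without knowing the divergence or the radius. For the simplex variance of Cesa-Bianchi et al. (2022) with $\sigma\le1/2$, the optimal rate is $\sqrt{(\ln d+\sigma^2N)T}$, and no tuning of multitask Exponentiated Gradient attains it. For a fixed Kullback–Leibler radius, the number of tasks needed to make the regret per task dimension-free is $\exp(\Theta(\sqrt{\ln d}))$.

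## 1 Introduction

A common way to model related tasks is to assume that their best models lie near a center that the learner does not know. On the Euclidean ball, Cesa-Bianchi, Laforgue, Paudice and Pontil (2022) showed that $N$ tasks with variance $\sigma^2$ have optimal regret of order $\sqrt{(1+\sigma^2N)T}$. The two terms have separate meanings. Finding the center costs as much as one task, and each task then pays for its own deviation.

The same reasoning suggests a rate on the simplex. Finding a center should cost $\sqrt{T\ln d}$. If all tasks are within KL divergence $\sigma^2$ of a known center, Exponentiated Gradient (EG) started there has total regret at most $\sigma\sqrt{2NT}$, whatever $d$ is. One would thus expect the additive rate $\sqrt{(\ln d+\sigma^2N)T}$.

Cesa-Bianchi et al. obtain the multiplicative rate $\sqrt{(1+\sigma^2N)T\ln d}$ instead. They prove it for two different notions of variance, and their lower bound is Euclidean. They also set aside the regularizer built from Bregman divergences between tasks, because it lacks curvature. This leads to our question: *how similar must tasks be for the price of the dimension to be paid only once?*

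We answer it for all $f$-divergences at once. Let $\delta_k$ measure how far the uniform distribution on $k$ points can be moved along the direction of a vertex within the allowed divergence. If every task is within that divergence of an unknown center, the minimax regret is, up to absolute constants,
$$
\max_{1\le k\le\min\{N,d\}}\ \delta_k\,\min\Big\{T,\ \sqrt{T\,(N\ln k+k\ln d)}\Big\}.
$$
Theorem 2 also covers constraints on the average divergence. It shows that one of the two known simplex bounds is tight, while the other can be made additive. The KL divergence lies strictly between these two behaviors.

Section 2 introduces the setting and our potential function. Section 3 states the results, and Section 4 gives the update. Proofs are in Appendix A.

**Related work.** The protocol is that of Cavallanti et al. (2010). The follow-ups to Cesa-Bianchi et al. (2022) on learned interactions (Laforgue et al., 2022) and communication networks (Achddou et al., 2024) are Euclidean.

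On the simplex, the closest results assume that the tasks share $k$ best experts. Abernethy et al. (2007) obtained regret of order $\sqrt{T(N\ln k+k\ln d)}$ in that case. Koolen et al. (2012) gave an efficient method based on specialists, and Herbster et al. (2020) allowed switches within tasks. Our formula says that every $f$-divergence constraint is exactly as hard as the hardest shrunken copy of this sparse problem that it contains. Group norms were used for the same purpose by Kakade et al. (2012).

In meta-learning, Khodak et al. (2019, 2023) learn the starting point of mirror descent and approach a Bregman variance bound as $N$ grows. Their bounds for bandits on the simplex have remainders polynomial in $d$. Riou et al. (2023) learn priors supported on few hypotheses in a batch setting. For one task and a known prior, see Alquier (2021) and Negrea et al. (2021). We know of no earlier minimax characterization for an unknown center.

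Several of our tools are borrowed. The function $e^{s^2/4n}$ is a NormalHedge potential (Chaudhuri et al., 2009; Luo and Schapire, 2015). Turning a potential into a bet follows Orabona and Pál (2016), and the return to the simplex is an instance of a reduction of Cutkosky and Orabona (2018). Our product over tasks is a mixture over subsets of tasks, an idea found in Koolen et al. (2012).

## 2 Multitask Online Learning on the Simplex

**Problem formulation.** Let $d\ge2$ and let $\Delta$ be the probability simplex in $\mathbb R^d$. The horizon $T$ is known. In round $t$, the adversary reveals a task $i_t\le N$ and the learner predicts $x_t\in\Delta$. The learner then pays a convex loss $\ell_t(x_t)$ and sees a subgradient $g_t$ with $\|g_t\|_\infty\le1$. The regret against $\boldsymbol u=(u_1,\dots,u_N)\in\Delta^N$ is
$$
R_T(\boldsymbol u)=\sum_{t=1}^T\ell_t(x_t)-\ell_t(u_{i_t})\ \le\ \sum_{t=1}^T\langle g_t,x_t-u_{i_t}\rangle\ \le\ 2T .
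$$
We prove all upper bounds for the linearized sum. For a class $\mathcal U\subset\Delta^N$, the minimax regret $R^*_T(\mathcal U)$ is the infimum over randomized algorithms of the worst expected regret over all sequences and all $\boldsymbol u\in\mathcal U$.

We write $T_i$ for the number of rounds of task $i$, $\pi_k$ for the uniform distribution on $k$ points, and $e_j$ for the vertices of the simplex. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

**Task similarity.** Let $f\colon[0,\infty)\to[0,\infty]$ be convex and lower semicontinuous, with $f(1)=0$. Set $D_f(u\|m)=\sum_jm_jf(u_j/m_j)$, with the usual limiting convention when $m_j=0$. This divergence is jointly convex. It also satisfies data processing: applying one Markov kernel to both arguments cannot increase it.

For $\rho>0$ and $r\in[1,\infty]$, let
$$
\mathcal U(f,\rho,r)=\Big\{\boldsymbol u\in\Delta^N:\ \exists\, m\in\Delta,\ \Big(\frac1N\sum_{i=1}^ND_f(u_i\|m)^r\Big)^{1/r}\le\rho\Big\}.
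$$
Thus $r=1$ constrains the average divergence, and $r=\infty$ constrains every task.

**A multitask potential.** Our algorithm, Multitask NormalHedge (MT-NH), keeps a score $S_{ij}$ for each task $i$ and coordinate $j$. Let $\theta=(\ln d)/T$ and $h(s,n)=n\,e^{s^2/(4n)}$, with $h(0,0)=0$. After $t$ rounds, with the current scores and counts, the potential of coordinate $j$ is
$$
\Phi_j=e^{-9\theta t}\Big[\cosh\Big(\sqrt\theta\sum_iS_{ij}\Big)+\prod_i\big(1+\theta\,h(S_{ij},T_i)\big)\Big].\tag{1}
$$
The first term learns the center. In the second term, the logarithm of each factor is exponential in $S_{ij}^2/T_i$ for moderate scores, and linear in it for large scores. Only the large scores will be charged $\ln d$, and all tasks share one budget for them.

## 3 Regret Analysis

We begin with a bound that depends on the comparator and involves no divergence. For $m\in\Delta$ with positive entries and a nonnegative $N\times d$ array $a$ with rows $a_i$, define
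$$
\|a_i\|_m=\sup\Big\{\sum_ja_{ij}z_j:\ \sum_jm_je^{z_j^2}\le2\Big\},
$$
$$
\Omega_m(a)=\Big(T\sum_i\|a_i\|_m^2\Big)^{1/2}+\sqrt{\ln d}\,\sum_j\Big(\sum_iT_ia_{ij}^2\Big)^{1/2}.
$$
The complexity of $\boldsymbol u$ is
$$
\mathcal C(\boldsymbol u)=\sqrt{T\ln d}+\inf\Big\{\Omega_m(a)+\Big(T\ln d\sum_i\|b_i\|_1^2\Big)^{1/2}+\sum_iT_i\|c_i\|_1\Big\}.
$$
The infimum is over all such $m$ and all nonnegative arrays with $|u_{ij}-m_j|\le a_{ij}+b_{ij}+c_{ij}$. The part $b$ is charged at the known multiplicative rate, and $c$ at the trivial rate. The gain comes from $a$.

**Theorem 1.** *MT-NH with parameter $\Lambda$ satisfies $R_T(\boldsymbol u)\le400\Lambda$ for every $\boldsymbol u$ with $\mathcal C(\boldsymbol u)\le\Lambda$.*

### 3.1 Minimax Regret for Any Divergence

For $k\ge2$ and $-\frac1{k-1}\le\delta\le1$, call the distribution $p_{k,\delta}=(1-\delta)\pi_k+\delta e_1$ a *spike*. Its divergence from uniform is
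$$
D_f(p_{k,\delta}\|\pi_k)=\tfrac1k\,f\big(1+(k-1)\delta\big)+\big(1-\tfrac1k\big)f(1-\delta).\tag{2}
$$
Let $\delta_k(\rho)$ be the largest $|\delta|$ for which (2) is at most $\rho$, and set $\delta_1(\rho)=1$.

**Theorem 2.** *Let $\rho_n=\rho\,(N/n)^{1/r}$ and*
$$
\Gamma=\max_{1\le n\le N}\ \max_{1\le k\le\min\{n,d\}}\ \delta_k(\rho_n)\sqrt{\min\{T,\ n\ln k+k\ln d\}} .
$$
*For all $f,\rho,r,N,d$ and $T$,*
$$
R_T^*\big(\mathcal U(f,\rho,r)\big)\ \asymp\ \Gamma\sqrt T .
$$
*The upper bound is attained by MT-NH with $\Lambda=53\,\Gamma\sqrt T$.*

Here $n$ is the number of tasks among which the adversary divides its divergence budget, and $k$ is the number of experts they share. When $r=\infty$, the choice $n=N$ is optimal, which gives the formula of the introduction. The main step of the proof, Lemma 9, shows that every deviation $u_i-m$ is dominated by a mixture of admissible spikes of bounded total weight.

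### 3.2 When Is the Dimension Paid Once?

The simplex variance of Cesa-Bianchi et al. (2022, Section 3.3) defines the class
$$
\boldsymbol\Delta_\sigma=\big\{\boldsymbol u\in\Delta^N:\ \min_iu_{ij}\ge(1-\sigma)\max_iu_{ij}\ \text{ for all }j\big\}.
$$
We compare it with classes in which every task is close to one unknown center $m$.

**Proposition 3.** *Let $N\ge2$, $0<\sigma\le1/2$ and $T\ge2N\ln d$. The minimax regret is as follows, with constants that depend on $\alpha\in(1,2)$ in the third row only.*

| Constraint | Order of $(R_T^*)^2/T$ | Tasks needed |
|---|---|---|
| $\boldsymbol u\in\boldsymbol\Delta_\sigma$ | $\ln d+\sigma^2N$ | $\ln d$ |
| $\chi^2(u_i\Vert m)\le\sigma^2$ | $\ln d+\sigma^2N$ | $\ln d$ |
| $\sum_jm_j\lvert u_{ij}/m_j-1\rvert^\alpha\le\sigma^\alpha$ | $\ln d+\sigma^2N+\sigma^2N^{2/\alpha-1}\ln d$ | $(\ln d)^{\alpha/(2\alpha-2)}$ |
| $\mathrm{KL}(u_i\Vert m)\le\sigma^2$ | $\ln d+\sigma^2N+\sigma^4N\ln d/\ln^2N$ | $e^{\Theta(\sqrt{\ln d})}$ |
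| $\Vert\sqrt{u_i}-\sqrt m\Vert_2\le\sigma$ | $\ln d+\sigma^2N+\sigma^4N\ln d$ | no number suffices |
| $\Vert u_i-m\Vert_1\le\sigma$ | $\ln d+\sigma^2N\ln d$ | no number suffices |

The last column is the order of $N$ from which the regret is $O(\sqrt{NT})$, for fixed $\sigma$ and growing $d$.

The last row shows that the $p$-norm bound of Cesa-Bianchi et al. (2022, Section 3.2) is tight, since their $p$-norm is within a factor $\sqrt e$ of $\|\cdot\|_1$. The first row improves their bound for multitask EG (MT-EG) by a factor of order $\sqrt{\min\{1+\sigma^2N,\ln d\}}$. A sharper analysis of MT-EG could not close this gap.

**Proposition 4.** *Let $d\ge4$ be even, $N\ge2$, $0<\sigma\le1/2$ and $T\ge N\ln d/\sigma^2$. For every learning rate and every interaction matrix $(1+b)I-b\mathbf 1\mathbf 1^\top/N$ with $b\ge0$, the worst-case regret of MT-EG against $\boldsymbol\Delta_\sigma$ is $\gtrsim\sigma\sqrt{NT\ln d}$.*

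### 3.3 The Bregman Variance

The dispersion induced by the entropic regularizer is $\sum_i\mathrm{KL}(u_i\|\bar u)=\min_m\sum_i\mathrm{KL}(u_i\|m)$, where $\bar u$ is the mean of the $u_i$. It is at most $N\ln\min\{N,d\}$.

**Proposition 5.** *Let $0<J\le N\ln\min\{N,d\}$ and $T\ge2N\ln d$. The minimax regret against comparators with $\sum_i\mathrm{KL}(u_i\|\bar u)\le J$ is of order*
$$
\sqrt{T\Big(\ln d+J+\frac{J\ln d}{\ln(2+J)}\Big)} .
$$

So the additive rate $\sqrt{T(\ln d+J)}$ is achievable exactly when $J=O(1)$ or $J\ge d^{\Omega(1)}$. At $J\asymp\ln d$, every algorithm misses it by a factor of order $\sqrt{\ln d/\ln\ln d}$. No choice of regularizer can therefore give the Euclidean form of the bound for this dispersion.

### 3.4 Adaptivity to the Divergence

The class enters MT-NH only through $\Lambda$. Like Cesa-Bianchi et al., we remove this parameter with Hedge. Hedge-MT-NH runs copies with $\Lambda_l=2^l\sqrt{T\ln d}$ for $l=0,1,\dots$, stopping at the first value above $T$. It averages their predictions by exponential weights, with prior proportional to $2^{-l}$ and learning rate $1/\sqrt T$. Each copy receives the linear loss $\langle g_t,\cdot\rangle$.

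**Theorem 6.** *Hedge-MT-NH satisfies $R_T(\boldsymbol u)\lesssim\mathcal C(\boldsymbol u)$ for all $\boldsymbol u$, and attains the rate of Theorem 2 for all $(f,\rho,r)$ simultaneously. Moreover, for all $\boldsymbol u$ and all $m\in\Delta$ with positive entries,*
$$
R_T(\boldsymbol u)\lesssim\sqrt{T\sum_i\mathrm{KL}(u_i\|m)}+\sqrt{\ln d\,\sum_iT_i\big(1+\chi^2(u_i\|m)\big)} .\tag{3}
$$

The first term in (3) is the guarantee of optimally tuned EG with prior $m$. The second bounds the cost of choosing that prior in hindsight. It is logarithmic in $d$, although $m$ has $d-1$ free parameters and need not be sparse.

## 4 Algorithm

MT-NH starts with all scores and counts equal to zero. Round $t$ has three steps.

1. For each $j$, let $\Phi_j^\pm$ be the value that (1) would take at time $t$ if $T_{i_t}$ increased by $1$ and $S_{i_tj}$ changed by $\pm1$. Set $y_{tj}=\frac{\Lambda}{2d}(\Phi_j^+-\Phi_j^-)$.
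2. Let $y_t^+$ be the positive part of $y_t$.
   - If $\|y_t^+\|_1\ge1$, predict $x_t=y_t^+/\|y_t^+\|_1$ and set $w_t=\operatorname{sign}(y_t)$.
   - Otherwise, predict $x_t=y_t^++(1-\|y_t^+\|_1)\pi_d$ and set $w_t=-\mathbf 1$.
3. Observe $g_t$. Add $s_t=-(g_t+w_t)/2\in[-1,1]^d$ to row $i_t$ of $S$, and increase $T_{i_t}$ by $1$.

One factor of each product changes per round. A round therefore takes $O(d)$ operations for MT-NH and $O(d\log T)$ for Hedge-MT-NH. Neither algorithm needs to know $N$.

## 5 Conclusion

On the simplex, the way similarity is measured decides how often the dimension is paid for. Spikes determine this cost for every $f$-divergence, and one algorithm is optimal for all of them. Our constants are large and we have not optimized them. We leave open the corresponding questions for density matrices and for bandit feedback.

## A Technical Proofs

### A.1 Proof of Theorem 1

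The first lemma bounds the drift of $h$.

**Lemma 7.** *For $s\in\mathbb R$ and integers $n\ge1$, and also for $s=n=0$,*
$$
\tfrac12\big[h(s+1,n+1)+h(s-1,n+1)\big]\le h(s,n)+9 .
$$

*Proof.* For $s=n=0$ the left side is $e^{1/4}$. Otherwise let $\nu=n+1$, $x=s^2/(4n)$ and $z=x-(2x-1)/(4\nu)$. Since $\cosh v\le e^{v^2/2}$, the left side is
$$
\nu\,e^{(s^2+1)/(4\nu)}\cosh\frac s{2\nu}\le\nu\exp\Big(x-\frac x\nu+\frac1{4\nu}+\frac x{2\nu}\Big)=\nu e^z .
$$
From $e^x\ge e^z(1+x-z)$ we get
$$
\nu e^z-ne^x\le e^z\Big(1-\frac{n(2x-1)}{4\nu}\Big).
$$
If $x\le1/2$, then $z\le1/2$ and this is at most $\frac54\sqrt e$. If $x>1/2$, then $z\le x$. As $n/\nu\ge1/2$, the bound is then at most $e^x(9-2x)_+/8\le e^{7/2}/4<9$. ∎

The second lemma separates moderate scores from large ones. From here on, $S_{ij}$ and $T_i$ denote final values.

**Lemma 8.** *Let $\lambda\ge1$, and suppose that $\sum_i\ln(1+\theta h(S_{ij},T_i))\le\lambda\ln d$ for every $j$. Then for every positive $m\in\Delta$ and every nonnegative array $a$,*
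$$
\sum_{i,j}a_{ij}|S_{ij}|\le5\sqrt\lambda\ \Omega_m(a).
$$

*Proof.* Discard the tasks with $T_i=0$, and put $Z_{ij}=|S_{ij}|/\sqrt{T_i}$. Call $(i,j)$ *large* if $\theta T_ie^{Z_{ij}^2/8}>1$, and *moderate* otherwise.

The summand $\ln(1+\theta T_ie^{Z_{ij}^2/4})$ is at least $Z_{ij}^2/8$ for a large pair. It is at least $\frac12\theta T_ie^{Z_{ij}^2/8}$ for a moderate pair, since $\ln(1+x)\ge x/2$ on $[0,1]$. Hence, for each $j$,
$$
\sum_{i:\,(i,j)\text{ large}}Z_{ij}^2\le8\lambda\ln d,\qquad\sum_{i:\,(i,j)\text{ moderate}}T_ie^{Z_{ij}^2/8}\le2\lambda T.\tag{4}
$$
By Cauchy–Schwarz in $i$, the large pairs contribute at most $\sqrt{8\lambda\ln d}\,\sum_j(\sum_iT_ia_{ij}^2)^{1/2}$.

Let $Z'_{ij}$ equal $Z_{ij}$ on moderate pairs and $0$ elsewhere. Set $A_i=\sum_jm_j\exp((Z'_{ij})^2/8)\ge1$. By (4), $\sum_iT_iA_i\le3\lambda T$. By Jensen's inequality, the vector $z_j=Z'_{ij}/\sqrt{8A_i}$ satisfies $\sum_jm_je^{z_j^2}\le A_i^{1/A_i}\le2$. The moderate pairs therefore contribute at most
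$$
\sum_i\sqrt{8T_iA_i}\,\|a_i\|_m\le\Big(24\lambda T\sum_i\|a_i\|_m^2\Big)^{1/2}.\qquad∎
$$

**Proof of Theorem 1.** In the first case of step 2, $\|x_t-y_t\|_1=\|y_t\|_1-1$. In the second, $\|x_t-y_t\|_1=1-\sum_jy_{tj}$. In both cases $\|x_t-y_t\|_1\le\langle w_t,y_t-u\rangle$ for every $u\in\Delta$. Thus
$$
\langle g_t,x_t-u\rangle\le\langle g_t+w_t,y_t-u\rangle=2\langle s_t,u-y_t\rangle .
$$

Lemma 7 and $\cosh\sqrt\theta\le e^{\theta/2}$ show that $\frac12(\Phi_j^++\Phi_j^-)$ is at most the previous value of $\Phi_j$. The new value is convex in $s_{tj}$, so it is at most $\frac12(\Phi_j^++\Phi_j^-)+\frac12s_{tj}(\Phi_j^+-\Phi_j^-)$. Hence $\frac\Lambda d\Phi_j$ increases by at most $s_{tj}y_{tj}$ in round $t$. Since $\Phi_j$ starts at $2$,
$$
R_T(\boldsymbol u)\le2\Big(\sum_{i,j}u_{ij}S_{ij}+2\Lambda-\frac\Lambda d\sum_j\Phi_j\Big).\tag{5}
$$

Let $\lambda$ be the least number in $[1,\infty)$ such that, for all $j$, both $\sqrt\theta\,|\sum_iS_{ij}|$ and $\sum_i\ln(1+\theta h(S_{ij},T_i))$ are at most $\lambda\ln d$. Take $m,a,b,c$ as in the definition of $\mathcal C(\boldsymbol u)$. We bound the four resulting parts of $\sum_{i,j}u_{ij}S_{ij}$.

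- The center contributes $\sum_jm_j\sum_iS_{ij}\le\lambda\sqrt{T\ln d}$.
- The part $a$ contributes at most $5\sqrt\lambda\,\Omega_m(a)$.
- The part $b$ contributes at most $5\sqrt\lambda\,\Omega_{\pi_d}(b)$. We have $\|b_i\|_{\pi_d}\le\sqrt{\ln(2d)}\,\|b_i\|_1$ and $\sum_j(\sum_iT_ib_{ij}^2)^{1/2}\le\sum_i\sqrt{T_i}\,\|b_i\|_1$. So $\Omega_{\pi_d}(b)\le(1+\sqrt2)(T\ln d\sum_i\|b_i\|_1^2)^{1/2}$.
- The part $c$ contributes at most $\sum_iT_i\|c_i\|_1$, because $|S_{ij}|\le T_i$.

Altogether $\sum_{i,j}u_{ij}S_{ij}\le13\lambda\,\mathcal C(\boldsymbol u)\le13\lambda\Lambda$. If $\lambda\le10$, then (5) is at most $264\Lambda$. Otherwise one of the inequalities defining $\lambda$ is tight, so some $\Phi_j$ is at least $d^{\lambda-9}/2$. Then (5) is at most $2\Lambda(13\lambda+2-2^{\lambda-11})\le400\Lambda$. ∎

### A.2 Proof of Theorem 2: Upper Bound

First, $\delta_k(\rho)$ is nonincreasing in $k$. For $k\ge K\ge2$, consider the kernel that fixes symbol $1$ and sends each other symbol to the distribution $(\pi_K-e_1/k)/(1-1/k)$. It maps $(p_{k,\delta},\pi_k)$ to $(p_{K,\delta},\pi_K)$, so data processing applies. Also $\delta_k\le1=\delta_1$.

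**Lemma 9.** *Let $m$ have positive entries and $D_f(u\|m)\le\rho$. There are integers $k_1,\dots,k_d\ge2$ such that*
$$
\sum_jm_jk_j\le10\qquad\text{and}\qquad|u_j-m_j|\le m_jk_j\,\delta_{k_j}(\rho)\quad\text{for all }j .
$$

*Proof.* Let $\xi_j=u_j/m_j-1$ and $\tau=\sum_jm_j\xi_j^+=\sum_jm_j\xi_j^-\le1$. If $\tau=0$, take $k_j=2$. Otherwise, Jensen's inequality applied to $1+\xi^+$ and to $1-\xi^-$ gives $f(1\pm\tau)\le\rho$, because $f\ge0$ and $f(1)=0$. Set
$$
\omega_j=1+\frac{|\xi_j|}\tau+\frac{f(1+\xi_j)}\rho,\qquad k_j=1+\lceil2\omega_j\rceil .
$$
Then $\sum_jm_j\omega_j\le4$, so $\sum_jm_jk_j\le10$.

Fix $j$ and let $\delta=\xi_j/(k_j-1)$. Then $|\delta|\le\tau/2$ and $\delta\ge-1/(k_j-1)$, so $p_{k_j,\delta}$ is a spike. By convexity, $f(1-\delta)\le\rho/2$. By the choice of $k_j$, $f(1+\xi_j)/k_j\le\rho/2$. So (2) is at most $\rho$, which gives $|\xi_j|\le k_j\delta_{k_j}(\rho)$. ∎

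The term $k=1$ shows that $\Gamma^2\ge\min\{T,\ln d\}$. If $T\le\ln d$, the trivial bound $2T$ suffices. So assume $T>\ln d$, and let $\boldsymbol u\in\mathcal U(f,\rho,r)$ have center $m$.

Mixing $m$ and all the $u_i$ with the same small amount of $\pi_d$ does not increase any divergence, and the linearized regret is continuous in $\boldsymbol u$. We may thus assume that $m$ is positive. By Theorem 1, it remains to prove
$$
\mathcal C(\boldsymbol u)\le53\,\Gamma\sqrt T.\tag{6}
$$

**A scale for each task.** Let $n_i$ be the largest $n\le N$ with $D_f(u_i\|m)\le\rho_n$. It exists because $n=1$ qualifies. If $n_i<N$, then $r<\infty$ and $D_f(u_i\|m)^r>\rho^rN/(2n_i)$. Summing over these tasks, and adding those with $n_i=N$, gives $\sum_i1/n_i\le3$.

Fix $i$ and write $\delta_k=\delta_k(\rho_{n_i})$. Apply Lemma 9 to $u_i$ with radius $\rho_{n_i}$ to get $k_1,\dots,k_d$. Let $K$ be the least $k\ge1$ such that $k=\min\{n_i,d\}$ or $n_i\ln k+k\ln d\ge T$. Set $a_{ij}=|u_{ij}-m_j|$ when $k_j<K$, and $a_{ij}=0$ otherwise.

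**The part $a$.** For $k<K$ we have $\delta_k^2(n_i\ln k+k\ln d)\le\Gamma^2$. Hence
$$
\sum_j\frac{a_{ij}^2}{m_j}\le\sum_{j:\,k_j<K}m_jk_j\cdot k_j\delta_{k_j}^2\le\frac{10\,\Gamma^2}{\ln d}.
$$
This holds for every $i$, so Cauchy–Schwarz in $j$ gives
$$
\sqrt{\ln d}\sum_j\Big(\sum_iT_ia_{ij}^2\Big)^{1/2}\le\Big(\ln d\sum_iT_i\sum_j\frac{a_{ij}^2}{m_j}\Big)^{1/2}\le\sqrt{10}\,\Gamma\sqrt T .
$$

Next, let $\sum_jm_je^{z_j^2}\le2$. From $\ln x\le x$ we get $z_j^2\le\ln k_j+e^{z_j^2}/k_j$. Since $2\ln k_j\ge1$, it follows that $z_j\le\sqrt{\ln k_j}\,(1+e^{z_j^2}/k_j)$. Therefore
$$
\sum_ja_{ij}z_j\le\sum_{j:\,k_j<K}\delta_{k_j}\sqrt{\ln k_j}\ m_j\big(k_j+e^{z_j^2}\big)\le\frac{12\,\Gamma}{\sqrt{n_i}} .
$$
So $\|a_i\|_m\le12\Gamma/\sqrt{n_i}$, and $\Omega_m(a)\le(12\sqrt3+\sqrt{10})\,\Gamma\sqrt T$.

**The remainder.** By monotonicity of $\delta_k$, the coordinates of $|u_i-m|$ with $k_j\ge K$ sum to at most $10\delta_K$.

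- If $n_i\ln K+K\ln d\ge T$, then $\delta_K\le\Gamma/\sqrt T$. We put these coordinates in $c_i$.
- Otherwise $K=\min\{n_i,d\}$, so $n_i\ln K+K\ln d\ge n_i\ln d$ and $\delta_K\le\Gamma/\sqrt{n_i\ln d}$. We put them in $b_i$.

The parts $c$ and $b$ cost at most $10\,\Gamma\sqrt T$ and $10\sqrt3\,\Gamma\sqrt T$. Finally, $\sqrt{T\ln d}\le\Gamma\sqrt T$. Since $11+22\sqrt3+\sqrt{10}<53$, this proves (6). ∎

### A.3 Proof of Theorem 2: Lower Bound

We need a standard estimate on random walks, and include a proof valid for all lengths.

**Lemma 10.** *The largest endpoint of $k\ge2$ independent simple random walks of length $t\ge1$ has expectation at least $\frac18\sqrt{t\min\{t,\ln k\}}$.*

*Proof.* Cut each walk into $q=\min\{t,\lfloor\log_2k\rfloor\}$ blocks of length $\lfloor t/q\rfloor\ge t/(2q)$, plus leftover steps. Write each block sum as a sign times a modulus, choosing the sign of a zero sum by a fair coin. Signs and moduli are independent. By Khintchine's inequality, each modulus has mean at least $\sqrt{t/(4q)}$.

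Select the walk whose signs have the largest sum $X$. Then $\mathbb P(X=q)\ge1-(1-1/k)^k\ge1-1/e$ and $\mathbb P(X<0)\le1/4$, so $\mathbb EX\ge q/3$. The selected endpoint has mean at least $\sqrt{tq}/6$. Conclude with $\lfloor\log_2k\rfloor\ge0.7\ln k$. ∎

Use linear losses whose coordinates are independent uniform signs. Every learner then has expected loss zero, so it suffices to bound the expected gain of a comparator chosen in hindsight. Fix $k\le\min\{n,d\}$ and a value $\delta$ attaining $\delta_k(\rho_n)$, with $\delta=1$ if $k=1$.

We use two constructions. In each, at most $n$ tasks differ from the center, each by divergence at most $\rho_n$, so the comparator is in $\mathcal U(f,\rho,r)$. Inactive tasks are set equal to the center, and unused rounds have zero loss.

**Choosing among $k$ known experts.** Let $k\ge2$. Activate $n'=\min\{n,T\}$ tasks for $\lfloor T/n'\rfloor$ rounds each. Let $m$ be uniform on the first $k$ coordinates, and set $u_i=(1-\delta)m+\delta e_{j(i)}$. Here $j(i)$ is the best of these $k$ coordinates for task $i$ if $\delta\ge0$, and the worst if $\delta<0$. The fixed vector $m$ has expected gain zero, so Lemma 10 gives
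$$
R_T^*\ge\frac{|\delta|}{16}\sqrt{T\min\{T,n\ln k\}}.\tag{7}
$$
This also holds trivially for $k=1$.

**Finding the $k$ experts.** Let $\delta\ge0$. Activate $k'=\min\{k,T\}$ tasks for $\lfloor T/k'\rfloor$ rounds each. For $i\le k'$, let $j(i)$ be the best of all $d$ coordinates for task $i$. For $k'<i\le k$, let $j(i)=1$. Set
$$
m=\frac1k\sum_{i\le k}e_{j(i)},\qquad u_i=(1-\delta)m+\delta e_{j(i)}\quad(i\le k').
$$
The pair $(u_i,m)$ is the image of $(p_{k,\delta},\pi_k)$ under a map, so $D_f(u_i\|m)\le\rho_n$. For $i'\ne i$, the index $j(i')$ is independent of the losses of task $i$. The expected gain of $u_i$ is thus $\delta+(1-\delta)/k\ge\delta$ times that of $e_{j(i)}$. By Lemma 10,
$$
R_T^*\ge\frac{\delta}{16}\sqrt{T\min\{T,k\ln d\}}.\tag{8}
$$

If $\delta<0$, then $\delta^2k\le k/(k-1)^2\le2$. The case $k=1$ of (8) then implies (8) with $|\delta|/\sqrt2$ in place of $\delta$. Taking the larger of (7) and (8), and maximizing over $n$ and $k$, gives $R_T^*\ge\Gamma\sqrt T/32$. ∎

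### A.4 Proof of Proposition 3

Since $T\ge2N\ln d$ and $r=\infty$, we have
$$
\Gamma^2\asymp\ln d+\max_{2\le k\le K}\delta_k^2\,(N\ln k+k\ln d),\qquad K=\min\{N,d\}.
$$
Note that $N\ln K+K\ln d\asymp N\ln d$.

**The class $\boldsymbol\Delta_\sigma$.** Let $f_\gamma$ be $0$ on $[1/\gamma,\gamma]$ and $\infty$ elsewhere, and put $\gamma=1/(1-\sigma)$. Then
$$
\mathcal U(f_{\sqrt\gamma},1,\infty)\subset\boldsymbol\Delta_\sigma\subset\mathcal U(f_\gamma,1,\infty),
$$
where the second inclusion uses the center $u_1$. The smaller class has $\delta_2=1-\sqrt{1-\sigma}\ge\sigma/2$. The larger has $\delta_k\le2\sigma/(k-1)$. These give matching bounds of order $\ln d+\sigma^2N$.

**Powers.** For $f(x)=|x-1|^\alpha$ with $1\le\alpha\le2$, expression (2) is of order $|\delta|^\alpha k^{\alpha-1}$. So $\delta_k\asymp\sigma k^{1/\alpha-1}$. For $\alpha=1$, taking $k=K$ gives the last row. For $\alpha>1$ the maximum is of order $\sigma^2(N+K^{2/\alpha-1}\ln d)$, with constants depending on $\alpha$. We may replace $K$ by $N$, since $N^{2/\alpha-1}\ln d=O_\alpha(N)$ when $N>d$. This gives the second and third rows.

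**Hellinger.** Here $f(x)=(\sqrt x-1)^2\asymp\min\{|x-1|,(x-1)^2\}$, so (2) is of order $\min\{|\delta|,k\delta^2\}$. Thus $\delta_k\asymp\sigma/\sqrt k+\sigma^2$. The two summands contribute most, up to constants, at $k=2$ and $k=K$.

**Kullback–Leibler.** Here $f(x)=x\ln x-x+1\asymp|x-1|\ln(1+|x-1|)$, so
$$
\mathrm{KL}(p_{k,\delta}\|\pi_k)\asymp|\delta|\ln(1+k|\delta|).\tag{9}
$$
With $\rho=\sigma^2$, inverting (9) gives $\delta_k\asymp\sqrt{\rho/k}+\rho/\ln(2+k\rho)$. The first summand contributes order $\rho(N+\ln d)$.

For $k\le\rho^{-2}$, the second summand contributes $O(\rho N+\ln d)$. For $k>\rho^{-2}$ we have $\ln(2+k\rho)\asymp\ln k$, and it contributes
$$
O\big(\rho^2N+\rho^2k\ln d/\ln^2k\big)=O\big(\rho N+\rho^2N\ln d/\ln^2N\big).
$$
If $N\le d$, the last term is attained at $k=N$, because $\delta_N\gtrsim\rho/\ln N$. If $N>d$, that term is $O(\rho N)$. ∎

### A.5 Proof of Proposition 4

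Let $\beta=(1+b)^{-1/2}$. The inverse square root of the interaction matrix is $M=\beta I+(1-\beta)\mathbf 1\mathbf 1^\top/N$. MT-EG with learning rate $\eta$ keeps distributions $y^{(i)}\propto\exp(-\eta\sum_{s<t}M_{ii_s}g_s)$ and predicts $\sum_iM_{i_ti}\,y^{(i)}$.

Let $v\in\{\pm1\}^d$ have zero sum. If $y\propto e^{-zv}$, then $\langle v,y\rangle=-\tanh z$. We use three sequences of linear losses.

1. Cycle through the tasks with $g_t=(0,1,\dots,1)$. During the first $\lfloor\ln(d-1)/\eta\rfloor$ cycles, every $y^{(i)}$ puts mass at most $1/2$ on coordinate $1$. The regret against $u_i\equiv e_1$ is at least $\frac12\min\{T,N\lfloor\ln(d-1)/\eta\rfloor\}$.

2. Activate only task $1$, with gradients $v,-v,v,\dots$. Odd rounds cost $0$ and even rounds cost at least $\beta\tanh(\eta\beta)$. The regret against $u_i\equiv\pi_d$ is at least $\lfloor T/2\rfloor\beta\tanh(\eta\beta)$.

3. Alternate between task $1$ with gradient $v$ and task $2$ with gradient $-v$. The mean $\bar y$ of the $y^{(i)}$ satisfies $\langle v,\bar y\rangle=0$ in the rounds of task $1$, and $\langle v,\bar y\rangle\le0$ in those of task $2$. So each round costs at least $-\beta$. The comparator with $u_1=\pi_d-\sigma v/(2d)$, $u_2=\pi_d+\sigma v/(2d)$ and all other $u_i=\pi_d$ is in $\boldsymbol\Delta_\sigma$. The regret against it is at least $(\sigma/2-\beta)T$.

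Let $\eta_0=\sqrt{N\ln d/(\sigma^2T)}\le1$. If $\beta\le\sigma/4$, use sequence 3. If $\beta>\sigma/4$ and $\eta\ge\eta_0$, sequence 2 gives regret $\gtrsim\sigma^2\eta_0T$. If $\eta<\eta_0$, sequence 1 gives regret $\gtrsim\min\{T,N\ln d/\eta_0\}$. In each case the regret is $\gtrsim\sigma\sqrt{NT\ln d}$. ∎

### A.6 Proof of Proposition 5

Apply Theorem 2 with $r=1$, so that $\rho_n=J/n$.

**Upper bound.** By (9), an admissible spike with $k\ge2$ has $n|\delta|\ln(1+k|\delta|)\lesssim J$. Concavity gives $\ln(1+k|\delta|)\ge|\delta|\ln k$, so $\delta^2n\ln k\lesssim J$. Since $k\le n$, the number $z=k|\delta|$ satisfies $z\ln(1+z)\lesssim J$. Hence $\delta^2k\le z\lesssim1+J/\ln(2+J)$.

**Lower bound.** We first show $\Gamma^2\gtrsim J$, using $n=N$. If $J\le N\ln2$, take $k=2$ and $\delta=\sqrt{J/N}$, which is admissible because $\mathrm{KL}\le\chi^2=\delta^2$. Otherwise take $k=\lfloor e^{J/N}\rfloor$ and $\delta=1$, whose divergence is $\ln k$.

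Now let $k$ be the largest positive integer with $k\ln k\le J$. Then $k\le N$ and $k\asymp1+J/\ln(2+J)$. If $k\le d$, the choice $n=k$ and $\delta=1$ gives $\Gamma^2\ge k\ln d$. If $k>d$, then $k\ln d\le J\lesssim\Gamma^2$. ∎

### A.7 Proof of Theorem 6

The losses of the copies lie in $[-1,1]$, and copy $l$ has prior weight at least $2^{-l-1}$. The regret of Hedge against that copy is therefore at most $((l+1)\ln2+\frac12)\sqrt T\le2\Lambda_l$.

If $\mathcal C(\boldsymbol u)\le T$, some copy has $\mathcal C(\boldsymbol u)\le\Lambda_l\le2\,\mathcal C(\boldsymbol u)$, and Theorem 1 gives $R_T(\boldsymbol u)\le804\,\mathcal C(\boldsymbol u)$. Otherwise $R_T(\boldsymbol u)\le2T\le2\,\mathcal C(\boldsymbol u)$. Simultaneous optimality follows from (6) and the reductions that precede it.

For (3), take $a_{ij}=|u_{ij}-m_j|$ and $b=c=0$. The weighted Pinsker inequality of Bolley and Villani (2005) states that, for distributions $u,m$ and $z\ge0$,
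$$
\sum_jz_j|u_j-m_j|\le\Big(2\Big(1+\ln\sum_jm_je^{z_j^2}\Big)\,\mathrm{KL}(u\|m)\Big)^{1/2}.
$$
Hence $\|a_i\|_m^2\le4\,\mathrm{KL}(u_i\|m)$. Finally, Cauchy–Schwarz in $j$ gives $\sum_j(\sum_iT_ia_{ij}^2)^{1/2}\le(\sum_iT_i\,\chi^2(u_i\|m))^{1/2}$. ∎
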